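# Optimal Point-Sliding and the Arithmetic-Geometric Mean Inequality

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Yamnitsky-Levin algorithm cuts a simplex with a half-space and encloses the remaining part in a new simplex. In point-sliding, a vertex of largest (positive) slack stays fixed and the other vertices move along the rays that the edges at this vertex span. Faigle, Hunting, Kern, Prakash and Supowit proved, using Farkas' lemma, that the smallest enclosing simplex of this kind is found by minimizing a function of one variable. We give a short proof that uses only a first-order condition and the inequality between the arithmetic and geometric means. The proof exhibits a single point of the cut simplex that no smaller point-sliding simplex can contain. It also shows that the optimal simplex is unique.

*Key Words:* Linear programming, simplices method, point-sliding, volume, centroid.

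## 1 Introduction

Yamnitsky and Levin [1982] showed that simplices can play the part of the ellipsoids in the method of Khachiyan [1979] for linear inequalities. Bartels [1995] analyzed the rounding that their algorithm needs, and related procedures are studied under the name *simplex embedding* (see, *e.g.*, Kolosnitsyn [2018]). Faigle et al. [1997] determined the best update among those obtainable by *point-sliding*. These updates have $n$ free parameters. Their main result (Theorem 4.4 of that paper) says that it suffices to minimize the volume over an explicit family with one parameter.

Theirs is the only earlier proof known to us. It starts from a smallest enclosing point-sliding simplex and applies the affine form of Farkas' lemma to represent its sliding facet by $n+2$ multipliers. Two appeals to minimality then reduce the multipliers to one parameter. A separate convexity lemma shows that the best parameter is unique.

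In this note we prove the full theorem (Theorem 3.2) without Farkas' lemma or any other separation or duality theorem, and without the convexity lemma. We start from the best simplex of the one-parameter family and make two observations, each a one-line computation:

1. The centroid of its sliding facet lies in the set to be enclosed.
2. Every other point-sliding simplex containing this centroid has larger volume.

The ideas behind these observations are classical. Klee [1986] showed that a smallest simplex around a convex body touches the body at the centroids of its facets. The first-order argument for a maximal product of coordinates appears in Nash [1950]. Pairing such a maximizer with its scaled coordinatewise reciprocal is the mechanism of entropy splitting for antiblocking corners in Csiszár et al. [1990]. Our contribution is to apply this mechanism to the segment between the two given constraint vectors. Then the other valid inequalities never have to be described, and describing them was the task of Farkas' lemma.

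Section 2 brings the problem into standard form. Section 3 contains the theorem and its proof. In Section 4 we deduce a stopping test for the one-dimensional minimization.

## 2 Half-Simplices

We use the normalization of Faigle et al. [1997]. Let $S=\operatorname{conv}\{v_0,\dots,v_n\}$ be an $n$-simplex in $\mathbb{R}^n$ whose center $\frac1{n+1}\sum_k v_k$ violates the constraint $a^Tx<\beta$. The set to be enclosed is the *half-simplex*

$$\tfrac12 S:=S\cap\{x \mid a^Tx\le\beta\}\ .$$

Number the vertices so that $v_0$ has the largest slack $s(x):=\beta-a^Tx$. We assume $s(v_0)>0$, since otherwise no point of $S$ satisfies the constraint and the algorithm can stop.

Let $e_1,\dots,e_n$ be the unit vectors and $e=(1,\dots,1)^T$. Give the point $v_0+\sum_i x_i(v_i-v_0)$ the coordinates $x=(x_1,\dots,x_n)^T$. Its slack is $s(v_0)(1-\bar a^Tx)$, where

$$\bar a_i:=1-\frac{s(v_i)}{s(v_0)}\ \ge 0\ ,\qquad 1\le i\le n\ .$$

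This affine change of coordinates preserves ratios of volumes, and it turns $S$ and $\frac12S$ into

$$\bar S=\{x\mid x\ge0,\ e^Tx\le1\}\ ,\qquad \tfrac12\bar S=\{x\mid x\ge 0,\ e^Tx\le 1,\ \bar a^Tx\le1\}\ . \tag{1}$$

The center has coordinates $e/(n+1)$ and nonpositive slack, so $e^T\bar a\ge n+1$. In particular, $\bar a\neq e$.

The theorem will need only $\bar a\ge0$ and $\bar a\ne e$. We allow zero entries in $\bar a$, which occur when several vertices share the largest slack.

## 3 Optimal Point-Sliding

*Definition 3.1:* A *point-sliding simplex* (with fixed vertex $0$) is a simplex of the form

$$\Delta(g):=\operatorname{conv}\{0,\ e_1/g_1,\dots,e_n/g_n\}=\{x\mid x\ge0,\ g^Tx\le1\}\ ,$$

where all entries of $g\in\mathbb{R}^n$ are positive.

Since $\Delta(g)$ arises from $\bar S$ by scaling the coordinate axes,

$$\operatorname{vol}\Delta(g)=\frac{\operatorname{vol}\bar S}{g_1\cdots g_n}\ . \tag{2}$$

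The one-parameter family and its volume ratio are given, for $0\le t\le1$, by

$$d(t):=(1-t)\bar a+te\ ,\qquad S(t):=\Delta(d(t))\ ,\qquad r(t):=\frac{\operatorname{vol}S(t)}{\operatorname{vol}\bar S}=\prod_{i=1}^n\frac1{d_i(t)}\ .$$

We have $d(t)>0$ for all $t>0$. If $\bar a$ has a zero entry, we leave $S(0)$ undefined and put $r(0)=\infty$. Each $S(t)$ contains $\frac12\bar S$, because $d(t)^Tx\le 1$ is a convex combination of two inequalities in (1).

The following is Theorem 4.4 of Faigle et al. [1997], with uniqueness of the optimal simplex added to the statement.

***Theorem 3.2:*** *Let $\bar a\ge0$ and $\bar a\ne e$. Then $r$ has exactly one minimizer $t^*$ in $[0,1]$, and $S(t^*)$ is the unique simplex of minimum volume among all point-sliding simplices that contain $\frac12\bar S$.*

*Proof:* The polynomial $1/r(t)=\prod_i d_i(t)$ attains its maximum on $[0,1]$, and it has the value $1$ at $t=1$. So $r$ has a minimizer $t^*$, and $d:=d(t^*)$ is positive. Let

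$$c:=\frac1n\Bigl(\frac1{d_1},\dots,\frac1{d_n}\Bigr)^T$$

be the centroid of the facet of $S(t^*)$ opposite to $0$.

Let $u$ be either $e$ or $\bar a$, and let $0<\varepsilon\le1$. The vector $d+\varepsilon(u-d)$ lies between $\bar a$ and $e$, so it equals $d(t)$ for some $t\in[0,1]$. By the choice of $t^*$,

$$1\ \ge\ \prod_{i=1}^n\frac{d_i+\varepsilon(u_i-d_i)}{d_i}\ =\ 1+\varepsilon n\,(u^Tc-1)+O(\varepsilon^2)\ . \tag{3}$$

Taking $\varepsilon$ small shows that $u^Tc\le1$ for both choices of $u$. Hence $c\in\frac12\bar S$.

Now let $\Delta(g)$ contain $\frac12\bar S$. Then it contains $c$, so $g^Tc\le1$. By (2) and the arithmetic-geometric mean inequality,

$$\frac{\operatorname{vol}S(t^*)}{\operatorname{vol}\Delta(g)}\ =\ \prod_{i=1}^n\frac{g_i}{d_i}\ \le\ \Bigl(\frac1n\sum_{i=1}^n\frac{g_i}{d_i}\Bigr)^n\ =\ (g^Tc)^n\ \le\ 1\ . \tag{4}$$

If equality holds throughout, the ratios $g_i/d_i$ are all equal and have mean $1$, so $g=d$. In particular, every minimizer $t$ of $r$ satisfies $d(t)=d(t^*)$, and $\bar a\neq e$ gives $t=t^*$. □

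As an illustration, take $n=2$ and $\bar a=(\frac12,\frac52)^T$. Then $1/r(t)=(1+t)(5-3t)/4$, which gives $t^*=\frac13$ and $d=(\frac23,2)^T$. The point $c=(\frac34,\frac14)^T$ is the vertex of $\frac12\bar S$ where the lines $e^Tx=1$ and $\bar a^Tx=1$ meet. A point-sliding triangle needs at least $r(t^*)=\frac34$ of the area of $\bar S$ merely to contain this point.

The proof extends to several simultaneous cuts. Let $u_0=e$, let $u_1,\dots,u_k\in\mathbb{R}^n$ be arbitrary, and put

$$K:=\{x\mid x\ge0,\ u_j^Tx\le1\ \text{ for } 0\le j\le k\}\ .$$

Choose $d$ to maximize $\prod_i d_i$ over the compact set $D$ of nonnegative vectors in $\operatorname{conv}\{u_0,\dots,u_k\}$. Then $d>0$ because $e\in D$, and $K\subseteq\Delta(d)$. For small $\varepsilon>0$ the vectors $d+\varepsilon(u_j-d)$ stay in $D$, so (3) gives $c\in K$. By (4), $\Delta(d)$ is the unique smallest point-sliding simplex containing $K$.

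We note that the argument via Farkas' lemma also yields an inclusion: every point-sliding simplex containing $\frac12\bar S$ contains some $S(t)$. This inclusion is not part of the theorem, and we neither use nor reprove it.

## 4 The Line Search

Faigle et al. [1997] compute $t^*$ by interval reduction, relying on their observation that $r$ is strictly convex where it is finite. Indeed, $\ln r(t)=-\sum_i\ln d_i(t)$ is a sum of convex functions, of which those with $\bar a_i\neq1$ are strictly convex, and exponentiation preserves strict convexity.

The centroid tells us when such a search may stop. For $t\in[0,1]$ with $d(t)>0$, put

$$c(t):=\frac1n\Bigl(\frac1{d_1(t)},\dots,\frac1{d_n(t)}\Bigr)^T\ ,\qquad \gamma(t):=\max\{e^Tc(t),\ \bar a^Tc(t)\}\ .$$

Evaluating $\gamma(t)$ takes $O(n)$ arithmetic operations.

***Corollary 4.1:*** *Let $\bar a\ge0$ and $\bar a\neq e$, and let $t\in[0,1]$ satisfy $d(t)>0$. Then*

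$$r(t)\le\gamma(t)^n\,r(t^*)\ ,$$

*and $t=t^*$ if and only if $\gamma(t)\le1$.*

*Proof:* The vector $d(t^*)$ is a convex combination of $e$ and $\bar a$, so $d(t^*)^Tc(t)\le\gamma(t)$. As in (4),

$$\frac{r(t)}{r(t^*)}=\prod_{i=1}^n\frac{d_i(t^*)}{d_i(t)}\le\bigl(d(t^*)^Tc(t)\bigr)^n\le\gamma(t)^n\ .$$

Thus $\gamma(t)\le1$ makes $t$ a minimizer of $r$, and so $t=t^*$. Conversely, (3) shows that $\gamma(t^*)\le1$. □

At $t=1$ the test reads $e^T\bar a\le n$. It fails in the situation of Section 2, so there the optimal update always has smaller volume than $S$. At $t=0$ we obtain

$$t^*=0\quad\Longleftrightarrow\quad \bar a>0\ \text{ and }\ \sum_{i=1}^n\frac1{\bar a_i}\le n\ .$$

No search is needed in that case. The condition covers the case $\bar a\ge e$ singled out by Faigle et al. [1997], in which $\frac12\bar S$ is itself a simplex. It also covers others, such as $\bar a=(\frac23,4)^T$, where $\frac12\bar S$ is a quadrilateral.
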